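# Conditional Mutual Information Is as Hard to Estimate as the Conditional Distribution, for Discrete, Continuous and Mixed Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applied researchers often measure the dependence between two variables after adjusting for many covariates, some categorical, some continuous and some censored. Nearest-neighbor estimators of conditional mutual information accept such data, but can collapse to zero as covariates are added. This paper determines when every estimator must fail. For every covariate distribution and every convex notion of smoothness, we prove that uniformly consistent estimation of conditional mutual information takes as many observations, on the logarithmic scale, as learning the entire conditional distribution. The lower bound extends to entropy and to every non-polynomial integral functional. It rests on a moment-matching theorem that needs no product structure. We then compute the cost for mixed data under smoothness in the maximum norm. Categorical covariates cost their entropy rate. Independent covariates with a common compactly supported law cost the entropy of the connected components of its support. If $p$ covariates are Lipschitz functions of Gaussian noise, however dependent, a sample polylogarithmic in $p$ suffices.

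## 1 Introduction

Asking whether two variables remain dependent after adjusting for others is a routine step in empirical science. The conditional mutual information (CMI) $I(X;Y|Z)$ answers this question without a parametric model. Mesner and Shalizi [1] gave a nearest-neighbor estimator of CMI for mixed discrete and continuous data. They also observed that it is driven toward zero when $Z$ has many coordinates, and attributed this to a nonzero entropy rate. It is natural to ask whether a better estimator would escape. CMI is a single number, so one may hope that it is much cheaper than the whole conditional distribution. For quadratic functionals, the saving can be a square root in the sample size.

We show that no such saving exists for CMI, whatever the distribution of $Z$. Let $D$ be the metric entropy of the model, so that about $D$ observations suffice to learn the conditional distribution. For each $\delta>0$ there is an accuracy, independent of the model and of the covariates, that no estimator of CMI reaches with fewer than order $D^{1-\delta}$ observations. To our knowledge, lower bounds of this strength were previously available only for particular models, in which one can place independent perturbations.

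The curse of dimensionality for CMI thus reduces to a question about metric entropy. We answer that question for the main kinds of mixed covariates. The entropy rate is the right quantity for categorical variables. For continuous or censored variables it can be infinite while the sample complexity is polylogarithmic in the dimension.

## 2 Background

### 2.1 Information, Risk and Metric Entropy

Let $X$ and $Y$ take values in fixed finite alphabets, each containing $0$ and $1$. Let $Z$ have law $P$ on an arbitrary measurable space, and write $\theta_{xy}(z)=\mathbb P(X=x,Y=y\mid Z=z)$. If $\iota$ denotes the mutual information of a probability table, then
$$I(\theta)=I(X;Y|Z)=\int\iota(\theta(z))\,dP(z).$$

**Definition 2.1.** A *smoothness class* $\mathcal F$ is a convex set of measurable $[0,1]$-valued functions of $z$ that contains the constants in $[0,1]$ and is closed under $f\mapsto1-f$. Its *metric entropy* $D(\varepsilon)$ is the supremum of $\log|\mathcal S|$ over finite sets $\mathcal S\subset\mathcal F$ that are $\varepsilon$-separated in $L^2(P)$.

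A bound on any seminorm that vanishes on constants defines a smoothness class. Examples are Lipschitz, Hölder, Sobolev and bounded-variation classes, and kernel or neural-network balls taken modulo constants.

For $n$ independent observations of $(X,Y,Z)$, define the minimax risk and the sample complexity by
$$R_n=\inf_{\widehat I}\ \sup_{\theta:\ \text{all }\theta_{xy}\in\mathcal F}\mathbb E\,\big|\widehat I-I(\theta)\big|,\qquad n^*(\varepsilon)=\min\{n\ge1:R_n\le\varepsilon\}.$$
The estimator may use $P$. Our lower bounds therefore also hold when $P$ is unknown.

### 2.2 Nearest-Neighbor Estimation for Mixed Variables

The estimator of [1] builds on those of Kraskov, Stögbauer and Grassberger [2] and Gao, Kannan, Oh and Viswanath [3]. For each observation it finds the maximum-norm distance to the $k$th nearest neighbor. It then compares the numbers of points within that distance in the $XYZ$, $XZ$, $YZ$ and $Z$ spaces.

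A simple case shows the collapse described in [1, Theorem 3.3]. Let $Z$ be standard Gaussian in $\mathbb R^p$, and let $X=Y$ be an independent fair bit. Two copies of $Z$ lie within distance one with probability at most $0.53^p$. If $n^2\,0.53^p\to0$, then with probability tending to one $Z$ determines every distance. The four counts then agree and the estimate is zero, although the CMI is $\log2$. Later variants are compared in [4].

### 2.3 Lower Bounds for Functionals

#### 2.3.1 Moment matching over independent cells

Lepski, Nemirovski and Spokoiny [5] showed that nonsmooth norms of a regression function can be almost as hard to estimate as the function. Valiant and Valiant [6], Wu and Yang [7], and Jiao, Venkat, Han and Weissman [8] showed that entropy on $K$ symbols needs order $K/\log K$ observations. Han, Jiao, Weissman and Wu [9] treated Lipschitz densities. Hernández [10] studies a related moment obstruction for sparse categorical features.

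The lower bounds in [5]–[9] divide the domain into cells and perturb the cells separately, using two distributions with matching moments. A general smoothness class has no such cells. Its large entropy may come entirely from functions with overlapping supports.

#### 2.3.2 Jia and Polyanskiy bound for testing

For orthosymmetric convex sets in the Gaussian sequence model, Jia and Polyanskiy [11] showed that goodness-of-fit testing needs at least the square root of the sample size needed for estimation, up to logarithms. The square root is tight for testing. An argument based on a single null distribution therefore cannot give our bound.

### 2.4 Lipschitz Functions in High Dimension

Austin [12] considered products of a measure with connected, locally connected support. He proved that functions Lipschitz in the maximum norm are close to functions of boundedly many coordinates. He noted that this fails for disconnected supports, and asked about non-product measures. Bizeul and Klartag [13] studied Euclidean-Lipschitz functions under log-concave measures. In the Gaussian case they showed that the entropy is polynomial in the dimension, with degree of order $\varepsilon^{-2}$.

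## 3 The Sample Complexity of Information Estimation

### 3.1 Arbitrary Covariates

**Theorem 3.1.** For all $\varepsilon,\delta\in(0,1)$ there is $c=c(\varepsilon,\delta)>0$ such that, for every $P$ and every smoothness class $\mathcal F$:

1. $R_n\ge c$ whenever $1\le n\le c\,D(\varepsilon)^{1-\delta}$.
2. $R_n\le C\sqrt\varepsilon$ whenever $n\ge(1+D(\varepsilon))/\varepsilon^4$. Here $C$ depends only on the alphabets.

Appendix A gives the proof. Part 2 is a standard plug-in bound, and part 1 is the main result. Part 1 holds even if $X$ and $Y$ are each known to be a fair bit independent of $Z$. It therefore applies to any model for real-valued or mixed $X$ and $Y$ that contains this binary submodel.

**Corollary 1.** Consider any sequence of problems $(P_d,\mathcal F_d)$ and sample sizes $n_d\to\infty$. If $R_{n_d}\to0$, then $D_d(\varepsilon)\le n_d^{1+o(1)}$ for every $\varepsilon>0$. Hence, for every $\delta>0$, the whole conditional distribution can be estimated from $n_d^{1+\delta}$ observations with uniformly vanishing $L^2(P_d)$ error.

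**Remark 1.** Theorem 3.1 is false with $\delta=0$. Let $P$ be uniform on $K$ points and let $\mathcal F$ contain all $[0,1]$-valued functions, so that $D(1/2)$ has order $K$. Given $\eta>0$, approximate $\iota$ uniformly within $\eta$ by a polynomial of some degree $m$. This polynomial is the expectation of a bounded symmetric function $b$ of $m$ independent draws from the table. The U-statistic with kernel $K^{m-1}\mathbf 1\{Z_1=\dots=Z_m\}\,b$ has bias at most $\eta$ and variance $O(\sum_{r=1}^mK^{r-1}/n^r)$. So accuracy $2\eta$ is reached with $O(K^{1-1/m})$ observations.

The lower bound is not special to CMI.

**Theorem 3.2.** Let $\varepsilon,\delta\in(0,1)$, let $P$ be any probability measure, and let $D$ be the $L^2(P)$ metric entropy of a convex class $\mathcal F$. In each problem below, the minimax absolute error is at least $c$ whenever $1\le n\le c\,D(\varepsilon)^{1-\delta}$.

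1. The members of $\mathcal F$ take values in $[0,1]$ and include all such constants. Each observation consists of $Z\sim P$ and a Bernoulli$(f(Z))$ label. The target is $\int\varphi(f)\,dP$, where $\varphi$ is continuous on $[0,1]$ and is not a polynomial. Here $c=c(\varphi,\varepsilon,\delta)>0$.
2. The members of $\mathcal F$ are probability densities with respect to $P$, are bounded by $B$, and include the constant $1$. Observations are drawn from $f\,dP$. The target is the entropy $-\int f\log f\,dP$. Here $c=c(B,\varepsilon,\delta)>0$.

Appendix B gives the proof.

### 3.2 Moment Matching without Cells

We replace independent cells by independent random *functions*. Draw $f_1,\dots,f_k$ from a prior and form $\sum_ja_jf_j$, where $a$ is a probability vector. The cumulants of order $r$ of this combination depend on $a$ only through the power sum
$$M_r(a)=\sum_ja_j^r.$$
Matching power sums therefore matches moments. For an arbitrary prior this does not make the data indistinguishable. The next theorem says that every finite set carries a prior of high entropy for which it does.

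**Theorem 3.3.** Let $\mathcal S$ be a finite subset of a Hilbert space, of diameter at most one, and let $N>0$. There is a law $\pi$ on $\mathcal S$, with Shannon entropy $H(\pi)\ge\log|\mathcal S|-N$, that has the following property.

Let $v\mapsto q_v$ be an affine family of positive probability densities, indexed by the convex hull of $\mathcal S$, such that
$$\int\frac{(q_{v'}-q_{v''})^2}{q_v}\le\|v'-v''\|^2\quad\text{for all }v,v',v''.\tag{1}$$
Let $Q_a$ be the mixture law of $n$ independent draws from $q_{\sum_j a_jf_j}$, where the $f_j$ are independent with law $\pi$. Let $a(t)$, $0\le t\le1$, be a smooth path of probability vectors along which $M_1,\dots,M_m$ are constant. If $n\le N/2$, then
$$\mathrm{TV}\big(Q_{a(0)},Q_{a(1)}\big)\le2^{m+1}\sqrt{(m+1)!}\ \sqrt{\frac{n^{m+1}}{N^m}}\int_0^1\|a'(t)\|_1\,dt.$$

Appendix C gives the proof. The ratio $n^{m+1}/N^m$ is the order of the expected number of $(m+1)$-fold coincidences among $N$ equally likely cells. The theorem recovers it when there are no cells.

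The prior maximizes an entropy penalized by a mutual information. Its second-order optimality condition yields a Poincaré inequality with no dependence on dimension, which controls the remainder of a cumulant expansion.

Several ingredients have precedents. The link between entropy Hessians and maximal correlation appears in [14], and a link between maximal correlation under Gaussian noise and Poincaré constants appears in [15]. Cumulant expansions of this type go back to Barbour [16]. Fathi [17] used iterated Poincaré inequalities for higher-order Gaussian approximation.

## 4 Mixed Covariates in High Dimension

We now use the distance of [1]. This is the maximum over coordinates, with distance one between different categories. Let $\mathcal F$ consist of all $L$-Lipschitz functions into $[0,1]$, for a fixed $L\ge1$.

### 4.1 Continuous and Censored Covariates

Fix $\Lambda\ge1$. Let $\mathcal G_p$ be the set of laws of $(T_1(\xi),\dots,T_p(\xi))$, where $\xi$ is a standard Gaussian vector of any finite dimension and each $T_j$ is $\Lambda$-Lipschitz in the Euclidean norm. We take $p\ge16$, appending constant coordinates if necessary.

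This set contains every Gaussian law with variances at most $\Lambda^2$, whatever its correlations. By Caffarelli's theorem [18], it contains every density $e^{-V}$ with $\nabla^2V\succeq\Lambda^{-2}\mathrm{Id}$. It is closed under censoring coordinates at detection limits. Its members may be singular and may have atoms.

**Theorem 4.1.** For every $\varepsilon>0$ there is $A=A(\varepsilon,L\Lambda)$ such that
$$D(\varepsilon)\le(\log p)^A\quad\text{for all }P\in\mathcal G_p.$$
As $n,p\to\infty$,
$$\sup_{P\in\mathcal G_p}R_n\to0\quad\text{if and only if}\quad\frac{\log n}{\log\log p}\to\infty.$$

Appendix D gives the proof. In the setting of §2.2, the nearest-neighbor estimator needs a sample exponential in $p$, while a sample polylogarithmic in $p$ suffices for any fixed accuracy.

### 4.2 The Exact Exponent

Say that numbers $b_d(\varepsilon)$, nonincreasing in $\varepsilon$, have *exponent* $h\in[0,\infty]$ if
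$$\lim_{\varepsilon\downarrow0}\liminf_{d\to\infty}\frac{\log b_d(\varepsilon)}d=\lim_{\varepsilon\downarrow0}\limsup_{d\to\infty}\frac{\log b_d(\varepsilon)}d=h.$$
By Theorem 3.1, for every covariate process, $n_d^*(\varepsilon)$ has exponent $h$ exactly when $1+D_d(\varepsilon)$ does.

Let $\mu$ be a compactly supported law on $\mathbb R$. Cutting its support at every gap longer than $r$ gives finitely many blocks. Let $h_r(\mu)$ be the entropy of this partition, and put $h(\mu)=\sup_{r>0}h_r(\mu)$. If the support has countably many connected components, $h(\mu)$ is the Shannon entropy of their probabilities.

**Theorem 4.2.**

1. Let $Z=(C,U)$, where $C$ consists of $d$ consecutive symbols of a stationary ergodic finite-alphabet process with entropy rate $h$. Suppose that every conditional law of $U$ given $C$ lies in $\mathcal G_p$, where $\log\log p=o(d)$. Then $n_d^*(\varepsilon)$ has exponent $h$.
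2. If $Z\sim\mu^{\otimes d}$, then $n_d^*(\varepsilon)$ has exponent $h(\mu)$.

Appendix E gives the proof. By part 2, the exponential cost comes from gaps in the support. A variable censored at a detection limit, with its atom attached to an interval, has exponent zero. A variable with a density on two separated intervals has a positive exponent. The Cantor law has infinite exponent.

## 5 Conclusion

For every covariate distribution and every smoothness class, CMI and the full conditional distribution have the same sample complexity on the logarithmic scale. The collapse seen in [1] reflects a limit on all estimators for categorical covariates. For a broad family of continuous and censored covariates, it reflects only a limit of the estimator.

These results concern dependence on the model at fixed accuracy. The constant in Theorem 3.1 comes from compactness, and we do not claim sharp rates in $\varepsilon$. The upper bounds use knowledge of $P$, treat finite-valued $X$ and $Y$, and are not computationally efficient. A practical estimator that attains them for unknown $P$ would be valuable.

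## Appendix A: Proof of Theorem 3.1 and Corollary 1

For $f\in\mathcal F$, put $\theta_{00}=\theta_{11}=f/2$ and $\theta_{01}=\theta_{10}=(1-f)/2$, with all other entries zero. These functions lie in $\mathcal F$. An observation is equivalent to $Z$, the Bernoulli$(f(Z))$ label $\mathbf 1\{X=Y\}$, and an independent fair bit. The CMI is $\int\varphi(f)\,dP$ with
$$\varphi(t)=\log2+t\log t+(1-t)\log(1-t).$$
Part 1 now follows from Theorem 3.2.

For part 2, let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\mathcal F$, which is an $\varepsilon$-net. Estimate each $\theta_{xy}$ by least squares over $\mathcal N$, with responses $\mathbf 1\{X_i=x,Y_i=y\}$. The losses lie in $[0,1]$, so Hoeffding's maximal inequality gives
$$\mathbb E\|\widehat\theta_{xy}-\theta_{xy}\|_{L^2(P)}^2\le\varepsilon^2+2\sqrt{\frac{\log(2|\mathcal N|)}{2n}}\le3\varepsilon^2.\tag{2}$$
Project $\widehat\theta(z)$ onto the simplex, which does not increase its Euclidean error. Since $t\log t$ is $\frac12$-Hölder on $[0,1]$, so is $\iota$ on the simplex. Thus $I(\widehat\theta)$ has risk at most $C\sqrt\varepsilon$.

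For the corollary, $R_{n_d}\to0$ forces $n_d>c(\varepsilon,\delta')D_d(\varepsilon)^{1-\delta'}$ eventually, for all $\varepsilon$ and $\delta'$. This is the first claim. The second follows from (2) by letting $\varepsilon\to0$ slowly. ∎

## Appendix B: Proof of Theorem 3.2

We prove part 1 first, taking $c\le1/8$. Choose a finite $\varepsilon$-separated set $\mathcal S\subset\mathcal F$ with $n\le cD^{1-\delta}$, where now $D=\log|\mathcal S|$. Then $D\ge8$. Let $\pi$ be the prior of Theorem 3.3 with $N=D/4$, and note that $n\le N/2$.

**Step 1: a nonzero cumulant.** If $\beta$ is the largest atom of $\pi$, then
$$3D/4\le H(\pi)\le\log2+(1-\beta)D,$$
so $\beta\le1/2$. Let $\nu_z$ be the law of $f(z)$ for $f\sim\pi$, and let $\kappa_r$ denote the $r$th cumulant. For independent $f,f'\sim\pi$,
$$\int\kappa_2(\nu_z)\,dP=\tfrac12\mathbb E\|f-f'\|^2\ge\varepsilon^2/4.$$
By Lemma F.4 there are $K$ and $c_1>0$, depending only on $\varepsilon$ and $\delta$, and an integer $k$ with $1/\delta<k\le K$, such that
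$$\Big|\int\kappa_k(\nu_z)\,dP\Big|\ge c_1.\tag{3}$$
There are finitely many possible $k$, so the constants below may depend on $k$.

**Step 2: the path.** Take a probability vector with $k$ distinct positive entries. At this point the Jacobian of $a\mapsto(M_1(a),\dots,M_k(a))$ is a nonzero multiple of a Vandermonde determinant. The inverse function theorem gives a smooth path of probability vectors along which $M_1,\dots,M_{k-1}$ are constant and $M_k$ changes by some $\Delta\ne0$. The path depends only on $k$.

Put $v_t=\sum_ja_j(t)f_j$. The $r$th cumulant of $v_t(z)$ is $M_r(a(t))\kappa_r(\nu_z)$. Hence $v_0(z)$ and $v_1(z)$ have equal moments below order $k$, and their $k$th moments differ by $\Delta\kappa_k(\nu_z)$.

**Step 3: separating the targets.** Since $\varphi$ is not a polynomial, its $k$th distributional derivative on $(0,1)$ is nonzero. So there is a smooth probability density $\chi$, supported in $[2b_0,1-2b_0]$ for some $b_0>0$, with $\int\varphi\chi^{(k)}\ne0$. The function
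$$\widetilde\varphi(s)=\int\varphi(u+s)\chi(u)\,du$$
is smooth on $[-b_0,b_0]$, and $\widetilde\varphi^{(k)}(0)\ne0$. For $0<b\le b_0$, Taylor's theorem gives
$$\mathbb E\int\big[\widetilde\varphi(bv_1)-\widetilde\varphi(bv_0)\big]dP=\frac{b^k\widetilde\varphi^{(k)}(0)\,\Delta}{k!}\int\kappa_k(\nu_z)\,dP+O(b^{k+1}).\tag{4}$$
The remainder is uniform because $0\le v_t\le1$. By (3), we can fix $b$ and $\gamma>0$, depending only on $\varphi,k,c_1$, so that (4) is at least $\gamma$ in absolute value. For some $u$ in the support of $\chi$, the means of $\int\varphi(u+bv_0)\,dP$ and $\int\varphi(u+bv_1)\,dP$ therefore differ by at least $\gamma$.

**Step 4: comparing the data.** For $v$ in the convex hull of $\mathcal S$, the function $u+bv$ is a convex combination of $v$ and the constant $u/(1-b)$. It lies in $\mathcal F$ and takes values in $[b_0,1-b_0]$. Let $q_v$ be the corresponding density of one observation. Then (1) holds, since $b^2\le b_0(1-b_0)$.

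Apply Theorem 3.3 with $m=k-1$. Since $n\le cD^{1-1/k}$,
$$\mathrm{TV}(Q_{a(0)},Q_{a(1)})\le C_k\sqrt{n^k/N^{k-1}}\le C_k(4c)^{k/2}.$$
Consider an estimator with maximum risk $R$, truncated to $[-\|\varphi\|_\infty,\|\varphi\|_\infty]$. Under either prior, its mean is within $R$ of the mean of the target. Therefore
$$\gamma\le2R+2\|\varphi\|_\infty C_k(4c)^{k/2}.$$
For small enough $c$, this gives $R\ge\gamma/4\ge c$.

For part 2, let $\mathcal S$ be an $\varepsilon$-separated set of densities, divided by $B$. Steps 1 and 2 apply with $\varepsilon/B$. Use $q_v=1+b(Bv-1)$, which lies in $\mathcal F$ and satisfies (1) when $b\le1/(2B)$. In Step 3, expand $(1+s)\log(1+s)$ about zero with $s=b(Bv_t-1)$. All its derivatives of order at least two are nonzero there, so (4) holds with an extra factor $B^k$. The comparison in Step 4 is unchanged. ∎

## Appendix C: Proof of Theorem 3.3

Translate $\mathcal S$ so that it contains $0$. This commutes with convex combinations. Let $E$ be the finite-dimensional span of $\mathcal S$, and let $\pi$ be the law from Lemma F.1. Norms of tensors are Hilbert–Schmidt norms.

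Fix a test $\tau$ with values in $[0,1]$. Extend $q_v$ affinely to $E$ and put
$$g(v)=\int\tau\,q_v^{\otimes n},$$
which is a polynomial on $E$. It suffices to bound the derivative in $t$ of $\mathbb E g(v_t)$, where $v_t=\sum_ja_j(t)f_j$.

Fix $t$. Let $V_j=f_j+W_j/\sqrt N$, with independent standard Gaussian vectors $W_j$ in $E$. Then
$$\overline V=\sum_ja_jV_j=v_t+\sigma W,\qquad\sigma^2=M_2(a)/N\le1/N,$$
where $W$ is standard Gaussian and independent of the $f_j$. Gaussian convolution is a bijection on polynomials of bounded degree. So there is a polynomial $G$ with $\mathbb EG(v+\sigma W)=g(v)$ for all $v$. It follows that
$$\frac d{dt}\mathbb Eg(v_t)=\sum_ja_j'\,\mathbb E\langle f_j,\nabla g(v_t)\rangle=\sum_ja_j'\,\mathbb E\langle f_j,\nabla G(\overline V)\rangle.\tag{5}$$

Condition on $(V_i)_{i\ne j}$ and apply Lemma F.2 to $\Phi(v)=\nabla G(a_jv+\sum_{i\ne j}a_iV_i)$. Averaging over the conditioning gives
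$$\mathbb E\langle f_j,\nabla G(\overline V)\rangle=\sum_{r=0}^{m-1}a_j^r\,\lambda_r\big(\mathbb E\nabla^{r+1}G(\overline V)\big)+e_j,$$
where
$$e_j^2\le(2/N)^m\,\mathbb E\|\nabla^{m+1}G(\overline V)\|^2.$$
The coefficient of $a_j^r$ does not depend on $j$. For $r<m$,
$$\sum_ja_j'a_j^r=\frac1{r+1}\frac d{dt}M_{r+1}(a(t))=0.$$
Thus (5) equals $\sum_ja_j'e_j$.

To bound the $e_j$, expand $\nabla^{m+1}G(v_t+\sigma W)$ in Hermite polynomials of $W$. Parseval's identity and Lemma F.3 give
$$\begin{aligned}
\mathbb E\|\nabla^{m+1}G(\overline V)\|^2
&=\sum_{\ell\ge0}\frac{\sigma^{2\ell}}{\ell!}\,\mathbb E\|\nabla^{m+1+\ell}g(v_t)\|^2\\
&\le(m+1)!\,n^{m+1}\sum_{\ell\ge0}\binom{m+1+\ell}{\ell}\Big(\frac nN\Big)^\ell\\
&\le2^{m+2}(m+1)!\,n^{m+1}.
\end{aligned}$$
Hence $|e_j|\le2^{m+1}\sqrt{(m+1)!\,n^{m+1}/N^m}$. Integrate over $t$ and take the supremum over $\tau$. ∎

## Appendix D: Proof of Theorem 4.1

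We use the Gaussian notation introduced before Lemma F.5.

**Upper bound.** Let $\mathcal H=\{f\circ T:f\in\mathcal F\}$. Wherever $F=f\circ T$ and $T$ are differentiable, which is almost everywhere,
$$|\langle\nabla F(x),y\rangle|\le L\max_{j\le p}|\langle\nabla T_j(x),y\rangle|.$$
For standard Gaussian $y$, the maximum is over $p$ centered Gaussian variables with variances at most $\Lambda^2$. Hence $w(\mathcal H)\le CL\Lambda\sqrt{\log p}$.

Also $|\nabla F|\le L\Lambda$, so $\sum_{\ell>k}\|\Pi_\ell F\|_2^2\le L^2\Lambda^2/k$. Choose $k$ to make this at most $\varepsilon^2/16$.

Apply Lemma F.5 to $\mathcal H/(CL\Lambda\sqrt{\log p})$. For $1\le\ell\le k$, it shows that $\Pi_\ell\mathcal H$ has a net of radius $\varepsilon/(8(k+1))$ whose log-size is at most a power of $\log p$. The power depends only on $\varepsilon$ and $L\Lambda$. For $\ell=0$, use a grid in $[0,1]$. Sums of net elements cover $\mathcal H$ at radius $3\varepsilon/8<\varepsilon/2$, which proves the entropy bound. Part 2 of Theorem 3.1 gives the "if" statement.

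**Lower bound.** We smooth truncated polynomials, in the spirit of [13]. Put $m=\lfloor\log p/\log5\rfloor$. The unit sphere of $\mathbb R^m$ has a $\frac12$-net $u_1,\dots,u_p$, with repetitions allowed. For $T_j(x)=\langle u_j,x\rangle$ we have $\|T(x)-T(x')\|_\infty\ge|x-x'|/2$. By Lipschitz extension, every $\frac12$-Lipschitz function $\mathbb R^m\to[0,1]$ equals $f\circ T$ for some $f\in\mathcal F$.

Fix $k$. The $k$th chaos has dimension at least $m^k/k!$. Its unit ball therefore contains a $\frac12$-separated set of at least $2^{m^k/k!}$ polynomials $Q$. Let $[Q]$ be $Q$ truncated to $[-b,b]$, with $b=8\cdot6^k$. By (G3),
$$\|Q-[Q]\|_2\le\|Q\|_4^2/b\le2^{-k}/8.$$

The functions $\frac12+O_{1/2}[Q]/(2b)$ take values in $[0,1]$. They are $\frac12$-Lipschitz, because $|\nabla O_\rho F|\le\rho(1-\rho^2)^{-1/2}\|F\|_\infty$. Since $O_{1/2}Q=2^{-k}Q$, they are separated by $\varepsilon_k=2^{-k}/(8b)$. Thus $D(\varepsilon_k)\ge c_k(\log p)^k$.

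Suppose that $n\le(\log p)^a$ along a subsequence. Take $k>2a$ and $\delta=1/2$ in Theorem 3.1. Then $\sup_{P\in\mathcal G_p}R_n$ stays bounded away from zero along that subsequence. ∎

## Appendix E: Proof of Theorem 4.2

It suffices to find the exponent of $1+D_d(\varepsilon)$. Suppose that $C$ is a function of $Z$ and consists of $d$ symbols of a stationary ergodic finite-alphabet process with entropy rate $h$. Fix $\eta>0$. By the Shannon–McMillan theorem [19], there is a set $\mathcal T$ of values of $C$ with $\mathbb P(C\in\mathcal T)\to1$, each having probability between $e^{-d(h+\eta)}$ and $\omega=e^{-d(h-\eta)}$. We make two observations.

*(i) Upper bound.* Suppose that, conditionally on each value of $C$, the class $\mathcal F$ has an $\varepsilon/4$-net of log-size $e^{o(d)}$, uniformly in that value. Choose a net element separately for each value in $\mathcal T$, and use zero elsewhere. For large $d$ this covers $\mathcal F$ at radius less than $\varepsilon/2$. Hence
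$$D_d(\varepsilon)\le e^{d(h+\eta)+o(d)}.$$

*(ii) Lower bound.* Suppose that support points with different values of $C$ are at distance at least $r$, where $0<r\le1$. For $A\subset\mathcal T$, the function $r\mathbf 1\{C\in A\}$ extends to a member of $\mathcal F$.

Fix $A$, and choose $A'\subset\mathcal T$ uniformly at random. The probability that $C\in A\triangle A'$ is then a sum of independent terms. Its mean is at least $3/8$ for large $d$, and the squared ranges of the terms sum to at most $\omega$. By Hoeffding's inequality, it falls below $1/4$ for at most a fraction $e^{-1/(32\omega)}$ of the sets $A'$. Greedy selection gives
$$D_d(r/2)\ge e^{d(h-\eta)}/32.$$

For part 1, observation (i) applies by Theorem 4.1, and (ii) applies with $r=1$.

For part 2, let $C$ record the block of each coordinate after cutting at gaps longer than $r$. Its entropy rate is $h_r(\mu)$. Observation (ii), with $r\downarrow0$, bounds the exponent below by $h(\mu)$.

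For the other direction, fix $\varepsilon$ and take $r=\varepsilon/(32L)$. The law of a coordinate within a block is the image of a standard Gaussian under a bounded nondecreasing function with jumps at most $r$. Such a function is uniformly within $2r$ of a piecewise linear function with finitely many pieces. Given $C$, we can therefore couple $Z$ to a vector $\widetilde Z$ with $\|Z-\widetilde Z\|_\infty\le2r$ and law in $\mathcal G_d$. The corresponding $\Lambda$ depends only on $\mu$ and $r$.

Theorem 4.1 gives an $\varepsilon/8$-net in $\mathcal F$ for $\widetilde Z$, of log-size polylogarithmic in $d$. For $Z$ it is a net of radius $\varepsilon/8+4Lr=\varepsilon/4$. Observation (i) and $h_r(\mu)\le h(\mu)$ finish the proof. ∎

## Appendix F: Auxiliary Lemmas

In Lemmas F.1–F.3, $\mathcal S$ and $E$ are as in Appendix C. In particular, $\|f\|\le1$ on $\mathcal S$. For $f\sim\pi$, put $V=f+W/\sqrt N$, where $W$ is an independent standard Gaussian vector in $E$.

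**Lemma F.1.** There is a law $\pi$ on $\mathcal S$ with $H(\pi)\ge\log|\mathcal S|-N$ such that every polynomial $\Phi$ satisfies
$$\operatorname{Var}\Phi(V)\le\frac2N\,\mathbb E\|\nabla\Phi(V)\|^2.$$

*Proof.* Let $\pi$ maximize the continuous function $H(\pi)-2I(f;V)$. For any law of $f$, comparison with the law of $W/\sqrt N$ gives $I(f;V)\le\frac N2\mathbb E\|f\|^2\le N/2$. Comparing $\pi$ with the uniform law proves the entropy bound.

Let $\phi$ have mean zero under $\pi$, and put $\psi(V)=\mathbb E[\phi(f)\mid V]$. Both functions are bounded. For small $|s|$, replacing $\pi$ by $(1+s\phi)\pi$ multiplies the density of $V$ by $1+s\psi$. The information $I(f;V)$ is the differential entropy of $V$ minus a constant. So the second derivative of the objective at $s=0$ is $-\mathbb E\phi^2+2\mathbb E\psi^2$, and this must be nonpositive.

Conditional expectation from centered functions of $f$ to functions of $V$ thus has squared norm at most $1/2$. So does its adjoint. With the Gaussian Poincaré inequality, this gives
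$$\begin{aligned}
\operatorname{Var}\Phi(V)&=\operatorname{Var}\mathbb E[\Phi(V)\mid f]+\mathbb E\operatorname{Var}(\Phi(V)\mid f)\\
&\le\tfrac12\operatorname{Var}\Phi(V)+\tfrac1N\mathbb E\|\nabla\Phi(V)\|^2.\qquad∎
\end{aligned}$$

**Lemma F.2.** For this $\pi$ and each $m\ge1$, there are linear functionals $\lambda_0,\dots,\lambda_{m-1}$ such that every polynomial map $\Phi:E\to E$ satisfies
$$\Big|\mathbb E\langle f,\Phi(V)\rangle-\sum_{r<m}\lambda_r\big(\mathbb E\nabla^r\Phi(V)\big)\Big|^2\le\Big(\frac2N\Big)^m\mathbb E\|\nabla^m\Phi(V)\|^2.$$

*Proof.* There is a unique polynomial map $Q$ of degree less than $m$ with $\mathbb E\nabla^rQ(V)=\mathbb E\nabla^r\Phi(V)$ for all $r<m$. Its coefficients are found in decreasing order of degree, and they depend linearly on these expectations. Therefore $\mathbb E\langle f,Q(V)\rangle$ has the form of the sum in the statement.

Every derivative of $\Phi-Q$ of order less than $m$ has mean zero. Applying Lemma F.1 coordinatewise $m$ times gives
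$$\mathbb E\|(\Phi-Q)(V)\|^2\le(2/N)^m\,\mathbb E\|\nabla^m\Phi(V)\|^2.$$
Now use Cauchy–Schwarz and $\|f\|\le1$. ∎

**Lemma F.3.** The polynomial $g$ of Appendix C satisfies $\|\nabla^kg(v)\|^2\le k!\,n^k$ for every $k\ge1$ and every $v$ in the convex hull of $\mathcal S$.

*Proof.* The derivative vanishes for $k>n$, so assume $k\le n$. For $u\in E$, let $s_u=(q_{v+u}-q_v)/q_v$. Differences of points of the convex hull fill a neighborhood of zero in $E$. So (1) shows that $u\mapsto s_u$ is a linear contraction into the centered functions in $L^2(q_v)$.

The $k$th tensor power of this map sends a symmetric unit tensor $B$ to a symmetric kernel $s_B$. This kernel has norm at most one and is centered in each argument. If $x_1,\dots,x_n$ are independent with density $q_v$, then $g(v+u)=\mathbb E[\tau\prod_i(1+s_u(x_i))]$. Hence
$$\langle\nabla^kg(v),B\rangle=k!\,\mathbb E\Big[\tau\sum_{i_1<\dots<i_k}s_B(x_{i_1},\dots,x_{i_k})\Big].$$
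The summands are orthogonal, so the square of the right side is at most $k!^2\binom nk\le k!\,n^k$. ∎

The next lemma is an averaged, bounded-variable analogue of Marcinkiewicz's theorem on cumulants [20].

**Lemma F.4.** For $\alpha>0$ and $m\ge1$ there are $K$ and $c>0$ with the following property. If $\nu$ is a random probability measure on $[0,1]$ with $\mathbb E\kappa_2(\nu)\ge\alpha$, then $|\mathbb E\kappa_k(\nu)|\ge c$ for some integer $k$ with $m<k\le K$.

*Proof.* The admissible laws of $\nu$ form a weakly compact set, on which each $\mathbb E\kappa_k(\nu)$ is continuous. It therefore suffices to find, for each such law, some $k>m$ with $\mathbb E\kappa_k(\nu)\ne0$.

On the strip $|\operatorname{Im}t|<1$, the integral $\int e^{tx}\,d\nu(x)$ has real part at least $e^{-|t|}\cos1$ and modulus at most $e^{|t|}$. Thus
$$\Psi(t)=\mathbb E\log\int e^{tx}\,d\nu(x)$$
is analytic on the strip, with $\Psi^{(k)}(0)=\mathbb E\kappa_k(\nu)$. If these derivatives vanished for all $k>m$, then $\Psi$ would be a polynomial. Since $|\Psi(t)|\le|t|$ for real $t$, it would be linear. This contradicts $\Psi''(0)\ge\alpha$. ∎

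For the last lemma, let $x,x',y$ be independent standard Gaussian vectors. Let $\Pi_\ell$ be the projection onto the $\ell$th Wiener chaos, and let
$$O_\rho F(x)=\mathbb E_{x'}F\big(\rho x+\sqrt{1-\rho^2}\,x'\big)=\sum_\ell\rho^\ell\Pi_\ell F(x).$$
With $\mathrm{He}_\ell$ the Hermite tensor, put $\widehat F_\ell=\mathbb E[F\,\mathrm{He}_\ell]$, so that $\|\widehat F_\ell\|^2=\ell!\,\|\Pi_\ell F\|_2^2$.

For a symmetric tensor $\Delta$ of order $\ell\ge2$, let $\|\Delta\|_*$ be the largest value of $\langle\Delta,A\otimes B\rangle$ over unit tensors $A,B$ of positive orders summing to $\ell$. For a family $\mathcal H$ of Lipschitz functions, put
$$w(\mathcal H)^2=\sup_{\mathcal H_0\subset\mathcal H\text{ finite}}\mathbb E\max_{F\in\mathcal H_0}\langle\nabla F(x),y\rangle^2.$$

We use four standard facts.

- **(G1)** Sudakov's inequality [21, §3.3]. A finite set $\mathcal A$ with $\mathbb E\max_{a\in\mathcal A}\langle a,y\rangle\le K$ is covered by at most $e^{CK^2/\tau^2}$ balls of radius $\tau$.
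- **(G2)** Its dual [21, §3.3]. If a seminorm of $y$ has mean at most $K$, the Euclidean unit ball splits into at most $e^{CK^2/\tau^2}$ sets of diameter at most $\tau$ in that seminorm.
- **(G3)** Hypercontractivity [22, §2.8]. A polynomial $Q$ of degree $k$ satisfies $\|Q\|_s\le(s-1)^{k/2}\|Q\|_2$ for $s\ge2$.
- **(G4)** For $Q$ in the $\ell$th chaos, $\operatorname{Var}|\nabla Q|^2\le C_\ell\|\widehat Q_\ell\|_*^2\|\widehat Q_\ell\|^2$. This follows from the contraction formula [22, Lemma 5.2.4] and the matrix inequality $\|MM^\top\|\le\|M\|_{\rm op}\|M\|$.

The lemma is related to Talagrand's Sudakov-type minoration for chaos of order two [23]. It allows every order, and it assumes control only of gradients at a typical point.

**Lemma F.5.** For each $\ell\ge1$ there is $A_\ell$, independent of the dimension, with the following property. If $w(\mathcal H)\le1$ and $0<\varepsilon\le1$, then every $\varepsilon$-separated subset of $\{\widehat F_\ell:F\in\mathcal H\}$ has log-size at most $(2/\varepsilon)^{A_\ell}$.

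*Proof.* We have $\mathbb E|\nabla F|^2\le1$, and so $\|\widehat F_\ell\|^2\le\ell!$. For $\ell=1$, $\widehat F_1=\mathbb E\nabla F$, and the claim follows from Jensen's inequality and (G1). Let $\ell\ge2$ and assume the claim for lower orders. Constants and polynomial degrees below depend only on $\ell$.

**Step 1: for $0<\eta\le1$, the tensors $\widehat F_\ell$ split into at most $\exp((2/\eta)^C)$ pieces of $\|\cdot\|_*$-diameter at most $\eta$.**

For a unit tensor $B$ of order $r$, with $1\le r<\ell$, define
$$F_B(x)=\mathbb E_{x'}\Big[F\Big(\frac{x+x'}{\sqrt2}\Big)\langle B,\mathrm{He}_r(x')\rangle\Big].$$
By Cauchy–Schwarz, the family of all $F_B$ has $w\le\sqrt{r!}$. By Gaussian integration by parts, the Hermite tensor of $F_B$ of order $\ell-r$ is $2^{-\ell/2}\widehat F_\ell[B]$, where brackets denote contraction. By induction, the set of all contractions $\widehat F_\ell[B]$ has metric entropy polynomial in the inverse scale.

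Let $\Delta=\widehat F_\ell-\widehat F'_\ell$ have $\sigma=\|\Delta\|_*>\eta$. The maximizing tensors $A,B$ are singular vectors, so $A=\Delta[B]/\sigma$ and $B=\Delta[A]/\sigma$. Each is thus a normalized difference of two contractions at distance more than $\eta$. Such normalized differences have a $\frac14$-net of unit tensors, of log-size polynomial in $2/\eta$. Replacing $A,B$ by net points $A',B'$ leaves $\langle\Delta,A'\otimes B'\rangle\ge\sigma/2$.

There is therefore a set $\mathcal R$ of unit tensors, with $\log|\mathcal R|$ polynomial in $2/\eta$, such that
$$\|\Delta\|_*>\eta\quad\Longrightarrow\quad\max_{R\in\mathcal R}|\langle\Delta,R\rangle|>\eta/2.$$
The seminorm on the right has Gaussian mean at most $\sqrt{2\log(2|\mathcal R|)}$. Applying (G2) to the ball of radius $\sqrt{\ell!}$ completes this step.

**Step 2: for a suitable $\eta$, a separated set inside one piece is small.**

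Let $\mathcal S\subset\mathcal H$ be finite, with tensors that are $\varepsilon$-separated and lie in one piece. Put
$$\varepsilon_1=\varepsilon/\sqrt{\ell!},\qquad\tau=\varepsilon_1/16,\qquad j=\ell-1,\qquad t=\frac{\tau}{j(j+1)},$$
and define
$$J=\frac1{j!\,t^j}\sum_{i=0}^j(-1)^{j-i}\binom jiO_{it}.$$
On the chaos of order $k$, this operator multiplies by the $j$th divided difference of $\rho^k$ at $0,t,\dots,jt$. The multiplier is $0$ for $k<j$ and $1$ for $k=j$. For $k>j$ it lies between $0$ and $\binom kj(jt)^{k-j}\le\tau$. Hence $\|J-\Pi_j\|_{L^2\to L^2}\le\tau$. The absolute coefficients of $J$ sum to $K=2^j/(j!\,t^j)$, which is polynomial in $2/\varepsilon$.

Let $Y_F=\nabla\Pi_\ell F=\Pi_j\nabla F$ and $\widetilde Y_F=J\nabla F$. Then
$$\mathbb E|Y_F-\widetilde Y_F|^2\le\tau^2,\qquad\mathbb E\max_{F\in\mathcal S}|\langle\widetilde Y_F(x),y\rangle|\le K.$$
By Markov's inequality, with probability at least $1/2$ the point $x$ satisfies both
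$$\frac1{|\mathcal S|}\sum_{F\in\mathcal S}|Y_F(x)-\widetilde Y_F(x)|^2\le4\tau^2,\qquad\mathbb E_y\max_{F\in\mathcal S}|\langle\widetilde Y_F(x),y\rangle|\le4K.$$

For such $x$, (G1) covers the points $\widetilde Y_F(x)$ by at most $M=e^{CK^2/\tau^2}$ balls of radius $\tau$. At least half of the $F$ have $|Y_F(x)-\widetilde Y_F(x)|\le3\tau$. By Cauchy–Schwarz, at least $|\mathcal S|^2/(4M)$ ordered pairs satisfy
$$|Y_F(x)-Y_{F'}(x)|\le8\tau=\varepsilon_1/2.\tag{6}$$

On the other hand, fix $F\ne F'$. The polynomial $|Y_F-Y_{F'}|^2$ has degree at most $2j$ and mean at least $\varepsilon_1^2$. By (G4), its standard deviation is at most $C\eta$. By (G3) and Markov's inequality, (6) has probability at most $(Cs^j\eta/\varepsilon_1^2)^s$ for each $s\ge2$.

Take $s=\log(16M)$, and choose $\eta$ so that the base of this power is at most $1/e$. This is possible with $1/\eta$ polynomial in $2/\varepsilon$. Counting the pairs that satisfy (6) and taking expectations gives
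$$\frac{|\mathcal S|^2}{8M}\le|\mathcal S|+\frac{|\mathcal S|^2}{16M},$$
so $|\mathcal S|\le16M$. Multiplying by the number of pieces from Step 1 completes the induction. ∎
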